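# A one-potential complexity proof for inexact trust-region algorithms on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the $\mathcal O(\max\{\epsilon_g^{-2}\epsilon_H^{-1},\epsilon_H^{-3}\})$ iteration bound of Kasai and Mishra for Riemannian trust regions with inexact gradient and Hessian. One inequality covers both gradient and negative-curvature steps, and one nonnegative potential falls by at least one at every iteration. The proof needs neither a lower bound on the radius nor separate counts of accepted and rejected steps. The printed statement needs corrections concerning the sign of a negative-curvature step and the stopping test, as examples on the circle show. With these corrections, we obtain the full result at the original error levels.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal M} f(x), \tag{1}$$

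for a twice continuously differentiable function $f$ on a Riemannian manifold $\mathcal M$. When $f$ is an average of many terms, its derivatives are expensive and one works with estimates. The main theorem of Kasai and Mishra [1, Thm. 3.1] says that errors of order $\epsilon_g$ in the gradient and $\epsilon_H$ in the Hessian are harmless. The *Riemannian trust-region* algorithm (RTR) [2] still reaches an approximate second-order point in $\mathcal O(\max\{\epsilon_g^{-2}\epsilon_H^{-1},\epsilon_H^{-3}\})$ iterations.

This rate was obtained in the Euclidean space in [3] and on manifolds in [4]. Fixed error levels were allowed for the Hessian in [5], and for both derivatives in [6], on which the proof sketch in [1] relies. These analyses share one plan. They show, separately for two kinds of step, that a small radius forces acceptance. They then deduce a *lower bound on all radii*, count the accepted steps, and finally count the rejected ones. The recent analysis in [7] also rests on such a lower bound. So does the concise analysis in [8], which moreover changes the radius rule and therefore does not cover the algorithm of [1].

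We replace this plan by two observations. First, up to a reference radius $r$, a gradient step meets the decrease guarantee of a negative-curvature step, even after paying for the gradient error. The two kinds of step can therefore be treated as one. Second, *the radius moves towards $r$ at every iteration, unless $f$ falls by a fixed amount*. A multiple of the objective gap plus the logarithmic distance from the radius to $r$ thus counts all iterations at once.

Potentials of this shape have a precedent in another field. Akimoto, Auger, and Glasmachers [9] penalize both too small and too large step sizes in their analysis of an evolution strategy. For methods with random models, iterations are classified by a step-size threshold in [10], and the objective is combined with a power of the radius in [11]. The Taylor estimate used below is classical. Our contribution is the common inequality for the two kinds of step, and its use with a two-sided potential to remove the radius bound and the counting.

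Section 2 fixes the setting, and Section 3 states the algorithm and the theorem. Section 4 gives two supplements on sub-sampling, and Section 5 compares the proof with earlier ones. The examples are in Section A of the supplementary material. The entire proof of the main theorem is Section B.1.

## 2 Preliminaries and assumptions

Inner products and norms are taken in the relevant tangent space. Given a retraction $R$ and an iterate $x_k$, write $\hat f_k=f\circ R_{x_k}$ and $g_k=\operatorname{grad}f(x_k)$.

### 2.1 Riemannian trust-region model

Iteration $k$ receives a gradient estimate $G_k$ and a symmetric Hessian estimate $H_k$. Unless it stops, it takes one of two kinds of step:

- a *gradient step* if $\|G_k\|>\epsilon_g$, in which case $\bar G_k=G_k$;
- a *curvature step* otherwise, in which case $\bar G_k=0$.

The step $\eta_k$ satisfies $\|\eta_k\|\le\Delta_k$ and approximately minimizes the model

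$$\hat m_k(\eta)=f(x_k)+\langle\bar G_k,\eta\rangle+\tfrac12\langle\eta,H_k[\eta]\rangle. \tag{2}$$

Its predicted decrease is $p_k=\hat m_k(0)-\hat m_k(\eta_k)$.

### 2.2 Essential assumptions

**Definition 2.1** ($(\epsilon_g,\epsilon_H)$-optimality). *A point $x$ is $(\epsilon_g,\epsilon_H)$-optimal if $\|\operatorname{grad}f(x)\|\le\epsilon_g$ and $\operatorname{Hess}f(x)\succeq-\epsilon_H\mathrm{Id}$.*

The assumptions are numbered as in [1].

**Assumption 1** (Manifold and retraction). *$\mathcal M$ is a compact submanifold of a Euclidean space, and $R$ is a second-order retraction.*

We use only two consequences: $f^*=\min f$ is finite, and $\nabla^2\hat f_k(0)=\operatorname{Hess}f(x_k)$ [2, Prop. 5.5.5].

**Assumption 2** (Taylor remainder). *There is $L_H\ge0$ such that, for all $k$ and all $\|\eta\|\le\Delta_k$,*

$$\Big|\hat f_k(\eta)-f(x_k)-\langle g_k,\eta\rangle-\tfrac12\langle\eta,\nabla^2\hat f_k(0)[\eta]\rangle\Big|\le\tfrac12L_H\|\eta\|^3 .$$

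**Assumption 3** (Bound on $H_k$). *There is $K_H\ge0$ with $\|H_k\|:=\sup_{\|\eta\|\le1}\langle\eta,H_k[\eta]\rangle\le K_H$ for all $k$.*

**Assumption 4** (Approximation errors). *There are $\delta_g,\delta_H\in(0,1)$ such that, for all $k$,*

$$\|G_k-g_k\|\le\delta_g,\qquad \|(H_k-\nabla^2\hat f_k(0))[\eta_k]\|\le\delta_H\|\eta_k\|. \tag{3}$$

No step exists at the iteration where the algorithm stops. There we read the second bound as holding for every tangent vector. This reading serves only to certify the output and plays no part in the iteration bound.

**Assumption 5** (Cauchy and Eigen decrease). *There is $\nu\in(0,1]$ such that*

$$p_k\ge\tfrac12\|G_k\|\min\Big\{\frac{\|G_k\|}{1+\|H_k\|},\Delta_k\Big\}\quad\text{at gradient steps},$$

$$p_k\ge\tfrac12\nu|\lambda_{\min}(H_k)|\Delta_k^2\quad\text{at curvature steps}.$$

## 3 Riemannian trust-regions with inexact Hessian and gradient

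The algorithm of [1] is as follows.

---

**Algorithm 1** Inexact RTR

**Input:** $x_0\in\mathcal M$, $\Delta_0>0$, $\gamma>1$, and $\epsilon_g,\epsilon_H,\rho_{TH}\in(0,1)$.

For $k=0,1,2,\dots$:

1. Obtain $G_k$ and $H_k$.
2. If $\|G_k\|\le\epsilon_g$ and $\lambda_{\min}(H_k)\ge-\epsilon_H$, return $x_k$.
3. Compute a step $\eta_k$ for the model (2), and set $\rho_k=(f(x_k)-\hat f_k(\eta_k))/p_k$.
4. If $\rho_k\ge\rho_{TH}$, *accept*: $x_{k+1}=R_{x_k}(\eta_k)$ and $\Delta_{k+1}=\gamma\Delta_k$.
5. Otherwise *reject*: $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/\gamma$.

---

At a curvature step the model is even, so it cannot distinguish $\eta_k$ from $-\eta_k$. This tie is left open in [1], and breaking it badly makes the algorithm run forever (Example A.1). We break it so that

$$\langle g_k,\eta_k\rangle\le0\qquad\text{or}\qquad\hat f_k(\eta_k)\le\hat f_k(-\eta_k). \tag{4}$$

Either alternative can be met by a change of sign, which preserves Assumptions 4 and 5. The first is the customary orientation (see, e.g., [8, Sec. 2.1]). The second costs one extra function value and needs no exact gradient.

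**Assumption 6** (Error levels). *$\delta_g<\frac{1-\rho_{TH}}4\epsilon_g$ and $\delta_H<\frac{1-\rho_{TH}}2\nu\epsilon_H$.*

**Theorem 3.1** (Complexity of Algorithm 1). *Let Assumptions 1–6 hold, with curvature steps oriented by (4). Put*

$$r=\min\Big\{\frac{\epsilon_g}{2+K_H},\ \frac{(1-\rho_{TH})\nu\epsilon_H}{2L_H}\Big\}, \tag{5}$$

*where the second entry is $+\infty$ if $L_H=0$.*

*(i) Algorithm 1 stops at an index*

$$T\le\frac{4\gamma^2(f(x_0)-f^*)}{\rho_{TH}\,\nu\epsilon_H\,r^2}+\Big|\log_\gamma\frac{\Delta_0}r\Big|+1\ \in\ \mathcal O\big(\max\{\epsilon_g^{-2}\epsilon_H^{-1},\epsilon_H^{-3}\}\big), \tag{6}$$

*and $x_T$ is $(\epsilon_g+\delta_g,\epsilon_H+\delta_H)$-optimal.*

*(ii) Keep the same $\delta_g$ and $\delta_H$, but use the thresholds $\epsilon_g'=\frac34\epsilon_g$ and $\epsilon_H'=\frac{1+\rho_{TH}}2\epsilon_H$ for the stopping test and the choice of step. Then the algorithm returns an $(\epsilon_g,\epsilon_H)$-optimal point within $\mathcal O(\max\{\epsilon_g^{-2}\epsilon_H^{-1},\epsilon_H^{-3}\})$ iterations.*

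The accuracy in (i) is the one recorded for the Euclidean algorithm after [6, Thm. 2]. The statement in [1] omits $\delta_g$ and $\delta_H$ from it, which is not possible with the original thresholds (Example A.2). Part (ii) gives exactly the accuracy claimed in [1], without asking for better estimates.

The proof in Section B.1 shows that every iteration, accepted or rejected, lowers

$$\Phi_k=\frac{4\gamma^2(f(x_k)-f^*)}{\rho_{TH}\,\nu\epsilon_H\,r^2}+\Big|\Big\lceil\log_\gamma\frac{\Delta_k}r\Big\rceil\Big| \tag{7}$$

by at least one.

## 4 Sub-sampled Riemannian trust-regions for finite-sum problems

Neither result of this section is needed for Theorem 3.1. Let $f=\frac1n\sum_{i=1}^nf_i$. Suppose that $K_g^{\max}>0$ bounds every $\|\operatorname{grad}f_i(x)\|$, and that $K_H^{\max}>0$ bounds the operator norm of every $\operatorname{Hess}f_i(x)$. Form $G_k$ and $H_k$ by averaging over samples $\mathcal S_g$ and $\mathcal S_H$ of independent, uniformly drawn indices.

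**Theorem 4.1** (Sample sizes). *Fix $x_k$, a vector $\eta\in T_{x_k}\mathcal M$, and $\delta\in(0,1)$. Under Assumption 1, if*

$$|\mathcal S_g|\ge\frac{8(K_g^{\max})^2\log(2/\delta)}{\delta_g^2},\qquad|\mathcal S_H|\ge\frac{8(K_H^{\max})^2\log(2/\delta)}{\delta_H^2},$$

*then each of the bounds $\|G_k-g_k\|\le\delta_g$ and $\|(H_k-\nabla^2\hat f_k(0))[\eta]\|\le\delta_H\|\eta\|$ holds with probability at least $1-\delta$.*

The factor $8\log(2/\delta)$ is smaller than the factor $32(\log(1/\delta)+\frac14)$ that the vector Bernstein inequality gives in [1, Sec. B.2]. As in that proof, $\eta$ is independent of the sample. We make no claim for a direction computed from the same sample. The underlying concentration inequality and the use of $\cosh$ are known [12, 13], and Section B.2 includes a direct proof.

When only the Hessian is estimated, the proof of Theorem 3.1 admits another choice of $r$, which improves the rate.

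**Corollary 4.2** (Exact gradient). *If $G_k=g_k$ for all $k$ in Theorem 3.1(i), then $T\in\mathcal O(\max\{\epsilon_g^{-2},\epsilon_H^{-3}\})$.*

This rate is obtained in [8] by changing the radius rule, and in [14] by decoupling the two kinds of step. Here the rule of Algorithm 1 is kept.

## 5 Comparisons with earlier proofs

The table compares the work that remains once the Taylor bound and the Cauchy and Eigen decreases are granted.

| Task | Proof in [1], following [5, 6] | Section B.1 |
|---|---|---|
| Acceptance at small radii | two ratio estimates, with separate thresholds | one estimate |
| Lower bound on all radii | an argument over the whole run | not needed |
| Gain from an accepted step | two further estimates, using that lower bound | the inequality already used for acceptance |
| Number of accepted steps | a telescoping sum | not needed |
| Total number of steps | a second count, using the lower bound again | $T\le\Phi_0$ |

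The concise proof in [8] also contains two ratio estimates, an inductive lower bound, and two counts (its Lemmas 2.4, 2.6, and 2.11).

The potential also explains the rate, which is the single quantity $1/(\epsilon_Hr^2)$. It shows that a poor initial radius, whether too large or too small, costs only an additive logarithm.

## 6 Conclusion

The complexity of inexact RTR follows from a statement about a single iteration: either the radius moves one level towards a fixed reference value, or the objective falls enough to pay for a move away from it. This gives the bound of [1] with explicit constants, and a better bound when the gradient is exact.

# Supplementary material

## A Examples on the circle

These examples show why the printed statement of [1, Thm. 3.1] needs the corrections made above. Parametrize the unit circle by its angle $x$, and take $R_x(\eta)=x+\eta$ and $f(x)=\cos x$. In both examples, Assumptions 1–3 hold with $L_H=\frac13$ and $K_H=1$. Fix any parameters satisfying Assumption 6.

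**Example A.1** (The sign matters). Choose $x_0\in(0,\pi/2)$ so small that $\sin x_0\le\delta_g$ and $\cos x_0>\epsilon_H$. Take

$$\Delta_0=x_0,\qquad G_k=0,\qquad H_k=-\cos x_0,\qquad \eta_k=-\Delta_k .$$

At $x_0$ the Hessian estimate is exact and $\eta_k$ minimizes the model exactly, so Assumptions 4 and 5 hold. The stopping test fails. Each trial point lies in $[0,x_0)$, where $f>f(x_0)$. Hence every step is rejected, and the algorithm stays forever at a point that is not $(\epsilon_g,\epsilon_H)$-optimal.

**Example A.2** (The stopping test sees only estimates). Choose $x_0\in(\pi/2,\pi)$ with $\epsilon_g<\sin x_0\le\epsilon_g+\delta_g$. The estimates $G_0=-\epsilon_g$ and $H_0=-\cos x_0>0$ satisfy Assumption 4. The algorithm returns $x_0$, although $\|g_0\|>\epsilon_g$.

Likewise, if (3) put no restriction on the last Hessian estimate, then $x_0=0$, $G_0=0$, and $H_0=0$ would be admissible. The algorithm would return the maximizer of $f$.

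## B Proofs of Theorems

### B.1 Proof of Theorem 3.1

*Proof of (i).* Write $\theta=1-\rho_{TH}$ and $a=\frac12\nu\epsilon_H\le\frac12$. Assumption 6 and (5) give

$$(1+K_H)r\le\epsilon_g,\qquad\delta_g+\theta ar\le\tfrac12\theta\epsilon_g,\qquad\delta_H+L_Hr\le2\theta a. \tag{B.1}$$

Indeed, in the last two inequalities each summand is at most half of the right-hand side.

**One inequality for both kinds of step.** Fix an iteration $k$ that does not stop, and let $t=\min\{\Delta_k,r\}$. Put $b=\delta_g$ at a gradient step and $b=0$ at a curvature step. Then

$$\theta p_k\ge bt+\theta at^2. \tag{B.2}$$

At a curvature step this follows from Assumption 5, because $\lambda_{\min}(H_k)<-\epsilon_H$. At a gradient step, Assumptions 3 and 5 and (B.1) give $\theta p_k\ge\frac12\theta\epsilon_gt\ge(\delta_g+\theta ar)t$, and $r\ge t$.

In particular, an accepted step lowers $f$ by at least $\rho_{TH}\,p_k\ge\rho_{TH}\,at^2>0$.

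Moreover, the step is accepted whenever $\Delta_k\le r$. In that case $\|\eta_k\|\le t\le r$, so Assumptions 2 and 4, together with (4), (B.1), and (B.2), yield

$$
\begin{aligned}
(1-\rho_k)p_k=\hat f_k(\eta_k)-\hat m_k(\eta_k)
&\le\langle g_k-\bar G_k,\eta_k\rangle+\tfrac12(\delta_H+L_Hr)t^2\\
&\le bt+\theta at^2\le\theta p_k ,
\end{aligned}
$$

that is, $\rho_k\ge\rho_{TH}$. (If a curvature step satisfies only the second alternative in (4), apply the two-line estimate to $-\eta_k$. This vector satisfies the first alternative, and $\hat f_k-\hat m_k$ is at least as large there.)

**The potential.** Let $j_k=\lceil\log_\gamma(\Delta_k/r)\rceil$ and $c=\rho_{TH}\,ar^2/\gamma^2$, so that (7) reads

$$\Phi_k=\frac2c\,(f(x_k)-f^*)+|j_k|\ \ge0 .$$

Acceptance raises the integer $j_k$ by one, and rejection lowers it by one. There are three cases.

- *The step is rejected.* Then $\Delta_k>r$, so $j_k\ge1$. Thus $|j_k|$ falls by one, and $f$ is unchanged.
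- *The step is accepted and $j_k<0$.* Then $|j_k|$ falls by one, and $f$ decreases.
- *The step is accepted and $j_k\ge0$.* Then $|j_k|$ rises by one. But $t>r/\gamma$, so $f$ falls by at least $c$, and the first term of $\Phi_k$ falls by at least two.

In every case $\Phi_{k+1}\le\Phi_k-1$. The algorithm therefore stops at some $T\le\Phi_0$, which gives the inequality in (6). Its order follows from $r^{-1}\in\mathcal O(\max\{\epsilon_g^{-1},\epsilon_H^{-1}\})$.

Finally, the stopping test and Assumptions 1 and 4 give $\|g_T\|\le\epsilon_g+\delta_g$ and

$$\operatorname{Hess}f(x_T)\succeq H_T-\delta_H\mathrm{Id}\succeq-(\epsilon_H+\delta_H)\mathrm{Id}.\qquad\square$$

*Proof of (ii).* The argument for $T\le\Phi_0$ used Assumption 6 and (5) only through (B.1). Put $a'=\frac12\nu\epsilon_H'$ and $r'=\frac12\rho_{TH}\,r\le\frac14\epsilon_g$. Then

$$(1+K_H)r'\le\epsilon_g',\qquad\delta_g+\theta a'r'\le\tfrac38\theta\epsilon_g=\tfrac12\theta\epsilon_g',\qquad\delta_H+L_Hr'\le(1+\rho_{TH})\theta a=2\theta a'.$$

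Hence (6) holds with $\epsilon_H'$ and $r'$, and its order is unchanged. The output is $(\epsilon_g,\epsilon_H)$-optimal because $\epsilon_g'+\delta_g\le\epsilon_g$ and $\epsilon_H'+\delta_H\le\epsilon_H$. $\square$

*Remark.* In the algorithm printed in [1], the parameter $\Delta_{\max}$ restricts only $\Delta_0$. If it also caps the later radii, replace $r$ by $\min\{r,\Delta_{\max}\}$. The cap is then inactive in the second case, and $|j_k|$ rises by at most one in the third, so the proof still applies.

### B.2 Proof of Theorem 4.1

*Proof.* Let $X$ be a centered random vector with $\|X\|\le M$, let $v$ be a fixed vector, and let $\lambda>0$. The variable

$$U=\|v\|^2+M^2+2\langle v,X\rangle\ \ge\ \|v+X\|^2$$

lies between $(\|v\|-M)^2$ and $(\|v\|+M)^2$, and its mean is their midpoint. The function $u\mapsto\cosh(\lambda\sqrt u)$ is increasing and convex on $[0,\infty)$, since its power series has nonnegative coefficients. Bounding it by its chord gives

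$$\mathbb E\cosh(\lambda\|v+X\|)\le\tfrac12\sum_{\pm}\cosh\big(\lambda(\|v\|\pm M)\big)=\cosh(\lambda\|v\|)\cosh(\lambda M).$$

For a sum $S$ of $s$ independent copies of $X$, successive conditioning yields

$$\mathbb E\cosh(\lambda\|S\|)\le\cosh(\lambda M)^s\le e^{s\lambda^2M^2/2}.$$

By Markov's inequality with $\lambda=\epsilon/M^2$,

$$\Pr(\|S\|\ge s\epsilon)\le2e^{-s\epsilon^2/(2M^2)} .$$

For the gradient, take $X=\operatorname{grad}f_i(x_k)-g_k$ with $i$ uniform, $M=2K_g^{\max}$, and $\epsilon=\delta_g$. For the Hessian, we may assume $\|\eta\|=1$. Take $X=(\operatorname{Hess}f_i(x_k)-\operatorname{Hess}f(x_k))[\eta]$, $M=2K_H^{\max}$, and $\epsilon=\delta_H$. $\square$

### B.3 Proof of Corollary 4.2

*Proof.* In Section B.1, take $b=0$ at all steps and

$$r=\min\Big\{\frac{\epsilon_g}{\sqrt{(1+K_H)\epsilon_H}},\ \frac{\theta a}{L_H}\Big\}.$$

The third inequality of (B.1) still holds. The first two served only to prove (B.2) at gradient steps. That now follows from $\epsilon_g^2/(1+K_H)\ge\epsilon_Hr^2$ and $\epsilon_g\ge\epsilon_Hr$, which give

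$$p_k\ge\tfrac12\min\Big\{\frac{\epsilon_g^2}{1+K_H},\ \epsilon_gt\Big\}\ge\tfrac12\epsilon_Ht^2\ge at^2 .$$

Thus the inequality in (6) holds with the new $r$. Its first term is $\mathcal O(\max\{\epsilon_g^{-2},\epsilon_H^{-3}\})$, and the remaining terms are $\mathcal O(1+\log\epsilon_g^{-1}+\log\epsilon_H^{-1})$. $\square$
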